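\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Rh}{R_{\mathrm{hash}}}
\newcommand{\Cp}{\mathsf{Cap}}
\newcommand{\CpCSS}{\mathsf{Cap}_{\mathrm{CSS}}}

\title{Beyond the Hashing Bound for Large-Alphabet\\
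Quantum List Recovery: Achievability and Limitations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best rate for classical list recovery over a fixed alphabet is given by a
volume bound. Its analogue for stabilizer codes is the hashing bound, which
random codes attain. However, quantum list recovery (QLR) counts errors only
modulo the stabilizer, so the volume argument gives no converse. We study the
optimal rate over all stabilizer codes of local dimension \(q\), at radius
\(\rho\) and input-list size \(\ell\).

For achievability, we show that degeneracy beats the hashing bound. There is an
absolute constant \(C\) such that, for every \(\ell\ge2\) and every prime power
\(q\ge\ell^C\), stabilizer codes with constant output-list size exceed the
hashing rate on an interval of radii near \(1/2\). In particular, they have
positive rate at some radii where the hashing rate is negative. The gain is very
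small, and the codes are not explicit.

For the converse, we show that the hashing bound is correct to second order at
every fixed \(\rho\in(0,1/2)\). As \(\log(2\ell)/\log q\to0\), the optimal rate
with subexponential output-list size is
\[
  1-2\rho-(1+o(1))\,\frac{h(\rho)+(1-\rho)\log\ell}{\log q}.
\]
This includes quantum list decoding, where \(\ell=1\). For CSS codes the last
term doubles. At every fixed rate in \((0,1)\), this determines to leading order
the number of qubits per register needed to approach the quantum Singleton
radius, and CSS codes need twice as many as general stabilizer codes.
\end{abstract}

\tableofcontents

\section{Introduction}

List decoding lets a quantum code tolerate more adversarial errors than its
distance allows for unique decoding. Leung and Smith~\cite{LS08} introduced
quantum list codes for this purpose. Bergamaschi, Golowich, and
Gunn~\cite{BGG24} used quantum list decoding (QLD) and quantum list recovery
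(QLR) to build approximate codes of rate \(R\) whose radius approaches the
quantum Singleton radius \((1-R)/2\). In QLR, the decoder receives a syndrome and
a list of \(\ell\) Pauli labels for each of the \(n\) registers. It must output,
up to stabilizers, every error that has this syndrome and lies outside the lists
on at most \(\rho n\) registers. QLD is the case \(\ell=1\).

Classically, the optimal rate for this task follows from counting: a ball of
errors has to be spread over the available syndromes, and a random code spreads
it evenly. For registers of dimension \(q\), the same count gives the
\emph{hashing rate}
\begin{equation}\label{eq:hash}
  \Rh(q,\ell,\rho):=1-\frac{\Psi}{\log q},
  \qquad
  \Psi:=h(\rho)+(1-\rho)\log\ell+\rho\log(q^2-\ell),
\end{equation}
for \(0<\rho\le1-\ell/q^2\). Here \(h\) is the binary entropy function and
logarithms are binary. A ball contains \(2^{\Psi n-o(n)}\) Pauli errors, and
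there are \(q^{(1-R)n}\) syndromes. Above the hashing rate, some syndrome is
therefore shared by exponentially many errors in the ball. This does not force a
long output list, because those errors may differ by stabilizers. This
phenomenon is called \emph{degeneracy}.

\medskip\noindent\textbf{Quantum list decoding and recovery.}
Leung and Smith~\cite{LS08} showed that random qubit stabilizer codes are list
decodable up to the hashing rate. Recent work has concentrated on large
alphabets. Jeronimo and Ma~\cite{JM26} determined the list-size scales of folded
quantum Reed--Solomon codes and random CSS codes near the Singleton radius, and
explicit quantum LDPC codes approaching that radius were given
in~\cite{JMS26,GJS26}. Jeronimo and Ma asked which converses remain valid after
passing to the stabilizer quotient. They showed that the classical list-size
obstructions survive for their two families, and they proved a coset generalized
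Singleton bound for scalar CSS codes. For general folded codes, their bound needs
a hypothesis on the information sets of the stabilizer.

\medskip\noindent\textbf{Degeneracy and packing bounds.}
For random noise, DiVincenzo, Shor, and Smolin~\cite{DSS98} showed that a
degenerate inner code followed by a random outer code beats the hashing rate of a
very noisy depolarizing channel. For worst-case errors of bounded weight, the
known results go the other way. After earlier progress such
as~\cite{AL99,SK10}, Zhang and Chen~\cite{ZC26a,ZC26b} showed that degeneracy
never violates the quantum Hamming bound for exact unique decoding. Degenerate
codes can violate packing bounds for certain correlated error sets that are fixed
before the code is designed~\cite{CDDMP11}. In QLR, by contrast, the lists are
chosen after the code.

\subsection{The stabilizer quotient: Two questions}

Let \(\Cp(q,\ell,\rho)\) be the supremum of the rates of stabilizer code families
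of local dimension \(q\) that are \((\rho,\ell,2^{o(n)})\)-QLR. Define \(\CpCSS\)
in the same way using only CSS codes. Throughout, \(q\) is the dimension of a
whole register, so folded codes are included.

\begin{enumerate}
\item \textbf{Achievability:}
\emph{Can degeneracy raise \(\Cp\) above the hashing rate, even though the lists
and the syndrome are adversarial?}

\item \textbf{Limitations:}
\emph{What converse holds for every stabilizer code, and how large must the
registers be to approach the Singleton radius?}
\end{enumerate}

\subsection{Our contributions}

\subsubsection*{1. Degeneracy beats the hashing bound (to Question 1)}

\begin{theorem}[QLR beyond the hashing bound]\label{thm:beyond}
There is an absolute constant \(a_0>0\) with the following property. Let
\(\ell\ge2\), and let \(q\) be a prime power with \(a:=\log_q\ell\le a_0\). Then
there is \(\Delta=\Delta(q,\ell)>0\) such that
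\[
  \Cp(q,\ell,\rho)\ge\Rh(q,\ell,\rho)+\Delta
  \qquad\text{for all }
  \rho\in\Bigl[\frac12-\frac{a}{48}\log\frac1a,\ \frac12\Bigr].
\]
Every positive rate below \(\Rh+\Delta\) is attained with output-list size
independent of \(n\). The hashing rate is positive at the left endpoint of the
interval and negative at the right endpoint. In particular, there are radii with
\(\Rh<0<\Cp\).
\end{theorem}

Thus the direct analogue of the classical list-recovery capacity theorem is false
for stabilizer codes. It also follows that uniformly random stabilizer codes are
not always optimal (Remark~\ref{rem:random}). A concrete instance is
\(q=2^{256}\), \(\ell=2^{10}\), and \(\rho\in[0.488,0.5]\)
(Remark~\ref{rem:example}). The gain \(\Delta\) is very small. The codes are
obtained by the probabilistic method, and we give no efficient decoder.

\subsubsection*{2. A second-order converse for all stabilizer codes
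(to Question 2)}

Write \(\Phi:=h(\rho)+(1-\rho)\log\ell\).

\begin{theorem}[Capacity to second order]\label{thm:capacity}
For every \(\eps\in(0,1/4)\) there is \(\delta>0\) such that the following holds.
If \(\rho\in[\eps,1/2-\eps]\), \(\ell\ge1\), and \(q\) is a prime power with
\(2\ell\le q^\delta\), then
\begin{align*}
  1-2\rho-\frac{\Phi}{\log q}
  &\le\Cp(q,\ell,\rho)\le 1-2\rho-(1-\eps)\frac{\Phi}{\log q},\\
  1-2\rho-\frac{2\Phi}{\log q}
  &\le\CpCSS(q,\ell,\rho)\le 1-2\rho-(1-\eps)\frac{2\Phi}{\log q}.
\end{align*}
\end{theorem}

The lower bounds are standard random coding. The contribution is the pair of
upper bounds, which assume nothing about degeneracy, balance, or information
sets. Theorems~\ref{thm:beyond} and~\ref{thm:capacity} concern different
regimes, since the interval in the former shrinks to \(1/2\) as \(a\to0\). We do
not determine \(\Cp\) exactly, and we prove no violation for \(\ell=1\).

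\subsubsection*{3. The optimal alphabet size near the Singleton radius}

Let \(q^\star\) be the least prime power with
\(\Cp(q^\star,\ell,(1-R)/2-\gamma)\ge R\). Define \(q^\star_{\rm CSS}\) in the
same way using \(\CpCSS\).

\begin{corollary}[Optimal local dimension]\label{cor:alphabet}
Fix \(R\in(0,1)\) and put \(R_1:=(1+R)/2\). As \(\gamma\downarrow0\), uniformly
in \(\ell\ge1\),
\[
  \log q^\star=(1+o(1))\frac{h(R_1)+R_1\log\ell}{2\gamma},
  \qquad
  \log q^\star_{\rm CSS}=(2+o(1))\log q^\star.
\]
\end{corollary}

The pairing lemma of~\cite{JM26} shows, for the families studied there, that the
two CSS sectors do not square the list size. Corollary~\ref{cor:alphabet} shows
that they do square the optimal alphabet size.

Classically, the list-decoding capacity equals the capacity of the symmetric
channel with the same error rate. Theorem~\ref{thm:capacity} separates the two
quantum quantities by a constant number of qubits per register. In particular,
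our converse cannot be deduced from a bound on channel capacity.

\begin{corollary}[Separation from random noise]\label{cor:separation}
Fix \(\rho\in((3-\sqrt5)/2,\,1/2)\), and let \(q\to\infty\) through powers of
two. The quantum capacity, in qubits, of the \(q\)-dimensional depolarizing
channel with error probability \(\rho\) exceeds \(\Cp(q,1,\rho)\log q\) by at
least \(\rho-(1-\rho)^2-o(1)\).
\end{corollary}

\subsection{Technical overview}

\begin{enumerate}
\item \textbf{An inner code whose errors collapse more than its syndromes
fluctuate.}
As in~\cite{DSS98}, we concatenate a fixed inner code with a random outer code.
Inner stabilizers have two opposing effects. They merge errors, which shortens
the output list. They also make some syndromes more popular than others, and the
adversary picks a popular one.

We use a random inner stabilizer of small rate. Errors merge whenever the
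corrupted registers contain the support of a stabilizer, whatever the lists are.
The popularity of a syndrome is a Fourier sum over the stabilizers, and lists of
size \(\ell\) damp an average term by \(\ell^{-1/2}\) per register. The adversary
can tailor the lists so that a few stabilizers escape this damping, but those
stabilizers span a space of bounded dimension. Near radius \(1/2\), the merging
caused by exponentially many supports outweighs their contribution.

\item \textbf{Lists and syndromes adapted to the degeneracy.}
For the converse, averaging over all syndromes loses too much, so we choose the
lists and the syndrome according to the code. A code near the Singleton bound has
few stabilizers on any set of at most \((1-\rho)n\) registers. We use this to
confine the stabilizers that cause merging to small local subspaces \(K_i\). We
then draw the lists orthogonally to the \(K_i\) and set the syndrome of the
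confined stabilizers to zero.

For an error support \(T\), stabilizers inside \(T\) lower the number of
candidates. Confined stabilizers outside \(T\) raise it, because their checks are
satisfied automatically. Since \(\rho<1/2\), symmetry shows that the second
effect pays for the first. Finally, the randomness of the lists keeps distant
candidates in different stabilizer cosets.
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ach} proves
Theorem~\ref{thm:beyond}. Section~\ref{sec:converse} proves the converse in a
form that covers stabilizer and CSS codes at once. Section~\ref{sec:matching}
derives Theorem~\ref{thm:capacity} and its corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stabilizer codes and quotient list recovery}

Let \(p\) be a prime, and let \(A\) be an \(\F_p\)-vector space of size \(Q\)
with a nondegenerate symmetric or alternating bilinear form. Extend the form to
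\(A^n\) by summing over coordinates. For lists
\(\cE=(\cE_1,\dots,\cE_n)\) with \(\cE_i\subseteq A\), put
\[
  \Ball(\cE,\rho):=\{e\in A^n:|\{i:e_i\notin\cE_i\}|\le\rho n\}.
\]
For subspaces \(S\subseteq C\subseteq A^n\), the quotient \(C/S\) is
\emph{\((\rho,\ell,L)\)-list recoverable} if, whenever all \(|\cE_i|\le\ell\), at
most \(L\) cosets of \(S\) in \(C\) meet \(\Ball(\cE,\rho)\). By translating the
lists, the same bound then holds for the cosets of \(S\) inside any translate
\(z+C\).

For \(q\) a power of \(p\), the Pauli labels of one register form
\(A=\F_q^2\), with the form
\(\langle(a,b),(a',b')\rangle=\operatorname{Tr}_{\F_q/\F_p}(a'b-ab')\).
A \emph{stabilizer code} is given by an \(\F_p\)-subspace \(S\subseteq A^n\) that
is isotropic, meaning \(S\subseteq S^\perp\)~\cite{AK01}. Its rate is
\(R=1-\log_q|S|/n\). Syndromes correspond to cosets of \(S^\perp\), and
stabilizer-equivalence classes are cosets of \(S\). The code is \emph{CSS} if
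\(S=S_X\oplus S_Z\) with \(S_X,S_Z\subseteq\F_q^n\). The definition of QLR
in~\cite{BGG24,JM26} therefore reads as follows.

\begin{definition}[Quantum list recovery]
The code \(S\) is \((\rho,\ell,L)\)-QLR if \(S^\perp/S\) is
\((\rho,\ell,L)\)-list recoverable.
\end{definition}

For a subspace \(D\subseteq A^n\) and \(B\subseteq[n]\), let \(D[B]\) denote the
subspace of words of \(D\) supported in \(B\). A \emph{\(\tau\)-random} set
contains each coordinate independently with probability \(\tau\). For a
distribution \(P\) on \(A^n\), put
\(\widehat P(s):=\E_{e\sim P}\exp(2\pi\mathrm i\langle s,e\rangle/p)\).
Poisson summation gives
\begin{equation}\label{eq:poisson}
  P(S^\perp)=\frac1{|S|}\sum_{s\in S}\widehat P(s).
\end{equation}

\subsection{Random isotropic subspaces}

The codes we construct are \(\F_q\)-linear. For such subspaces, orthogonality
under the trace form agrees with orthogonality under the \(\F_q\)-valued
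symplectic form. A uniformly random isotropic subspace of a given dimension is
the image of a fixed one under a uniformly random symplectic map.

\begin{lemma}[Containment probability]\label{lem:witt}
Let \(V\) be a symplectic \(\F_q\)-space of dimension \(2d\), let \(D\) be a
subspace, and let \(g\) be a uniformly random symplectic automorphism. If
\(b\le d\) and \(v_1,\dots,v_b\) are linearly independent, then
\[
  \Pr[v_1,\dots,v_b\in gD]\le\bigl(q^b|D|/|V|\bigr)^b.
\]
\end{lemma}

\begin{proof}
By Witt's extension theorem, \((g^{-1}v_j)_j\) is uniform among the independent
\(b\)-tuples with the same Gram matrix as \((v_j)_j\). After \(j<b\) vectors of
such a tuple are chosen, there are at least \(q^{2d-j}-q^j\ge q^{2d-b}\) choices
for the next one. At most \(|D|^b\) tuples lie in \(D\).
\end{proof}

\section{Achievability beyond the hashing bound}\label{sec:ach}

In this section \(A=\F_q^2\), \(Q=q^2\), and \(0<\rho\le1-\ell/Q\). Dimensions
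are taken over \(\F_q\). Enlarging a list enlarges the ball, so we assume that
all lists have size exactly \(\ell\).

\subsection{From leader mass to rate}

For lists \(\cE=(\cE_1,\dots,\cE_m)\), let \(P_\cE\) be the product distribution
on \(A^m\) whose \(i\)-th factor gives mass \((1-\rho)/\ell\) to each symbol in
\(\cE_i\) and mass \(\rho/(Q-\ell)\) to each other symbol.

\begin{definition}[Leader mass]
The \emph{leader mass} of an isotropic subspace \(S_0\subseteq A^m\) with respect
to \(\cE\) is
\[
  Z(\cE):=\sum_{c\in S_0^\perp/S_0}\ \max_{e\in c}P_\cE(e).
\]
\end{definition}

If no errors merged and all syndromes were equally likely, the leader mass would
be \(1/|S_0|\). Any uniform saving over this value increases the rate. The outer
step below is the Zyablov--Pinsker argument~\cite{ZP81}, which was also used
in~\cite{LS08}.

\begin{lemma}[Random outer code]\label{lem:outer}
Let \(S_0\subseteq A^m\) be isotropic and \(\F_q\)-linear. Suppose that
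\(Z(\cE)\le(1-\theta)/|S_0|\) for all \(\cE\), where \(0\le\theta<1\), and put
\(\Delta:=\frac1m\log_q\frac1{1-\theta}\). For every \(0<R<\Rh+\Delta\), there is
a constant \(L\) such that \((\rho,\ell,L)\)-QLR stabilizer codes of rate at
least \(R\) exist for all large \(n\) divisible by \(m\).
\end{lemma}

\begin{proof}
Put \(r:=\dim S_0\), \(n=mM\), \(k:=\lceil Rn\rceil\), and
\(\xi:=\Rh+\Delta-R>0\). The space \(V:=(S_0^\perp/S_0)^M\) is symplectic of
dimension \(2d\), where \(d=n-rM\).

For lists \(\cE\) on \(n\) registers, let \(\cX_\cE\subseteq V\) be the set of
classes that meet \(\Ball(\cE,\rho)\). Since \((1-\rho)/\ell\ge\rho/(Q-\ell)\),
every word of the ball has \(P_\cE\)-mass at least \(2^{-\Psi n}\). Leader mass
is multiplicative over the \(M\) blocks, so
\begin{equation}\label{eq:X}
  |\cX_\cE|\le2^{\Psi n}\bigl((1-\theta)q^{-r}\bigr)^M
  =q^{d-(\Rh+\Delta)n}\le q^{d-k+1-\xi n}.
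\end{equation}
Some \(\cX_\cE\) is nonempty, so \(d\ge k\) for large \(n\).

Let \(S'\) be a uniformly random isotropic subspace of \(V\) of dimension
\(d-k\), and fix an integer \(b>2\ell/\xi\). By Lemma~\ref{lem:witt}
and~\eqref{eq:X}, the set \(\cX_\cE\cap S'^\perp\) contains \(b\) independent
vectors with probability at most \(q^{(b+1-\xi n)b}\). There are at most
\(q^{2\ell n}\) choices of \(\cE\). Hence, for large \(n\), some \(S'\) satisfies
\(|\cX_\cE\cap S'^\perp|\le q^b\) for all \(\cE\).

Let \(S\) be the preimage of \(S'\) in \((S_0^\perp)^M\). It is isotropic of
dimension \(n-k\), and \(S^\perp\) is the preimage of \(S'^\perp\). Each coset of
\(S\) in \(S^\perp\) that meets the ball contains a class from
\(\cX_\cE\cap S'^\perp\). Thus \(L=q^b\) suffices.
\end{proof}

\begin{remark}[Random codes stop at the hashing rate]\label{rem:random}
Taking \(m=1\), \(S_0=0\), and \(\theta=0\) gives \(\Cp\ge\Rh\). A uniformly
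random \(\F_q\)-linear stabilizer code does no better. Suppose its rate is
\(R>\max\{\Rh,0\}\). Fix \(0<\xi<\min\{R-\Rh,R\}\) and a subset \(\mathcal Y\) of
one ball with \(|\mathcal Y|=\lceil q^{(1-R+\xi)n}\rceil\). By
Lemma~\ref{lem:witt}, the expected number of stabilizer-equivalent pairs in
\(\mathcal Y\) is at most \(|\mathcal Y|^2q^{1-(1+R)n}=o(|\mathcal Y|)\). With
high probability \(\mathcal Y\) meets at least \(|\mathcal Y|/2\) classes, and
then at least \(q^{\xi n}/2\) of them share a syndrome.
\end{remark}

\subsection{The inner code}

Fix \(\lambda_0\in(0,1)\) and \(0<x<y<1/2\) such that
\begin{align}
  Q^x\Bigl(\frac1Q+\frac{\lambda_0}{\sqrt\ell}\Bigr)&<\lambda_0,
  \tag{C1}\label{c1}\\
  h(y)&<(y-x)\log Q,
  \tag{C2}\label{c2}\\
  h(x)+y\log\lambda_0&>(1-x)\log\frac{\lambda_0}{1-\lambda_0}.
  \tag{C3}\label{c3}
\end{align}
Condition~\eqref{c1} is where \(\ell\ge2\) is needed. Given lists \(\cE\), let
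\(u_i\) be the uniform distribution on \(\cE_i\), and put
\[
  F_\cE(s):=\prod_{i:\,s_i\ne0}\lambda_0\,|\widehat{u_i}(s_i)|.
\]

\begin{lemma}[A Fourier bound for all lists]\label{lem:fourier}
Assume~\eqref{c1} and~\eqref{c2}. There is an integer \(b\) such that, for all
large \(m\), some isotropic \(S_0\subseteq A^m\) of dimension
\(r:=\lfloor2xm\rfloor\) has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every nonzero word of \(S_0\) has weight greater than \((1-y)m\).
\item For all lists \(\cE\),
\(\ \sum_{s\in S_0\setminus\{0\}}F_\cE(s)\le3q^b\lambda_0^{(1-y)m}\).
\end{enumerate}
\end{lemma}

\begin{proof}
Choose \(S_0\) uniformly at random, and note that \(|S_0|\le Q^{xm}\). At most
\(2^{h(y)m+o(m)}Q^{(1-y)m}\) words have weight at most \((1-y)m\). By
Lemma~\ref{lem:witt}, each nonzero one lies in \(S_0\) with probability at most
\(qQ^{(x-1)m}\). By~\eqref{c2}, property~(i) holds with probability \(1-o(1)\).

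Put \(\mu:=1/Q+\lambda_0/\sqrt\ell\). By~\eqref{c1}, we can fix \(b\) with
\(Q^{x+\ell/b}\mu\le\lambda_0\). By Parseval's identity, the average of
\(|\widehat{u_i}|^2\) over \(A\) is \(1/\ell\), so the average of
\(|\widehat{u_i}|\) is at most \(1/\sqrt\ell\). Therefore
\(\sum_{s\in A^m}F_\cE(s)\le(Q\mu)^m\). Define
\[
  Y_\cE:=\sum_{\substack{s^{(1)},\dots,s^{(b)}\in S_0\\
  \text{linearly independent}}}\ \prod_{j=1}^bF_\cE(s^{(j)}).
\]
Lemma~\ref{lem:witt} gives \(\E Y_\cE\le(q^bQ^{xm}\mu^m)^b\). There are at most
\(Q^{\ell m}\) choices of lists. By Markov's inequality and a union bound, with
probability at least \(1/2\),
\begin{equation}\label{eq:Y}
  Y_\cE\le2Q^{\ell m}(q^bQ^{xm}\mu^m)^b\le(2q^b\lambda_0^m)^b
  \qquad\text{for all }\cE.
\end{equation}

Fix \(S_0\) satisfying~(i) and~\eqref{eq:Y}, and let \(\Sigma\) be the sum
in~(ii). By~(i), each term is at most \(\lambda_0^{(1-y)m}\). Hence any subspace
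of \(S_0\) of dimension less than \(b\) contributes at most
\(\Sigma_0:=q^b\lambda_0^{(1-y)m}\) to \(\Sigma\). If \(\Sigma>\Sigma_0\), then
choosing the vectors of an independent tuple one at a time gives
\(Y_\cE\ge(\Sigma-\Sigma_0)^b\). In either case,
\(\Sigma\le\Sigma_0+2q^b\lambda_0^m\le3\Sigma_0\).
\end{proof}

\begin{proposition}[Criterion for beating the hashing bound]\label{prop:criterion}
Assume \eqref{c1}--\eqref{c3}. There are \(m\), \(\theta\in(0,1)\), and an
isotropic \(\F_q\)-linear \(S_0\subseteq A^m\) such that
\(Z(\cE)\le(1-\theta)/|S_0|\) for all lists \(\cE\) and all
\(\rho\in[1-\lambda_0,\,1-\ell/Q]\). Consequently, Lemma~\ref{lem:outer} applies
with a single \(\Delta>0\) throughout this interval.
\end{proposition}

\begin{proof}
Take \(S_0\) from Lemma~\ref{lem:fourier}, with \(m\) large. Put
\(\lambda:=1-\rho Q/(Q-\ell)\), so that \(0\le\lambda\le1-\rho\le\lambda_0\). The
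\(i\)-th factor of \(P_\cE\) is the mixture of \(u_i\), with weight \(\lambda\),
and the uniform distribution on \(A\), with weight \(1-\lambda\). Thus
\(P_\cE=\E_JP_J\), where \(J\subseteq[m]\) is \(\lambda\)-random and \(P_J\) is
the product distribution with factors \(u_i\) on \(J\) and uniform factors
elsewhere.

\smallskip\noindent\textit{Step 1: no syndrome is too popular.}
We have \(|\widehat{P_\cE}(s)|\le F_\cE(s)\). By~\eqref{eq:poisson} and
Lemma~\ref{lem:fourier}(ii),
\begin{equation}\label{eq:popular}
  P_\cE(S_0^\perp)\le\frac{1+3q^b\lambda_0^{(1-y)m}}{|S_0|}.
\end{equation}

\smallskip\noindent\textit{Step 2: errors merge when \(J\) is small.}
Suppose \(2|J|<r\). Restriction from \(S_0\) to \(A^J\) has a nonzero kernel, so
some nonzero \(s\in S_0\) vanishes on \(J\). The distribution \(P_J\) is
invariant under adding \(s\). Hence \(\max_{e\in c}P_J(e)\le P_J(c)/2\) for every
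coset \(c\) of \(S_0\).

Moreover, \(\widehat{P_J}\) vanishes on words that are not supported in \(J\).
Since \(|J|<xm<(1-y)m\), no nonzero word of \(S_0\) is supported in \(J\). Thus
\eqref{eq:poisson} gives \(P_J(S_0^\perp)=1/|S_0|\).

\smallskip\noindent\textit{Step 3: compare the two effects.}
A maximum of averages is at most the average of the maxima. Using Step~2 when
\(2|J|<r\), and \(\max_{e\in c}P_J(e)\le P_J(c)\) otherwise, we get
\[
  Z(\cE)\le\E_J\sum_{c\in S_0^\perp/S_0}\max_{e\in c}P_J(e)
  \le P_\cE(S_0^\perp)-\frac{\Pr[2|J|<r]}{2|S_0|}.
\]
Since \(\lambda\le\lambda_0\), this and~\eqref{eq:popular} give
\(Z(\cE)\le(1-\theta)/|S_0|\) with
\[
  \theta:=\tfrac12\Pr[\Bin(m,\lambda_0)<r/2]-3q^b\lambda_0^{(1-y)m}.
\]
The single outcome \(\lceil r/2\rceil-1\) shows that the probability is at least
\[
  2^{(h(x)+x\log\lambda_0+(1-x)\log(1-\lambda_0)-o(1))m}.
\]
Condition~\eqref{c3} says that
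\(h(x)+x\log\lambda_0+(1-x)\log(1-\lambda_0)>(1-y)\log\lambda_0\). Since \(b\)
does not depend on \(m\), we have \(\theta>0\) for large \(m\).
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
Let \(a_0\) be sufficiently small. Since \(\ell\ge2\), we have \(1/\log q\le a\),
so \(q\) is large. Set
\[
  x:=\frac a8,\qquad y:=\frac a4,\qquad
  w:=\frac a{24}\log\frac1a,\qquad \lambda_0:=\frac{1+w}2.
\]
Then \(Q^x=\ell^{1/4}\), so the left side of~\eqref{c1} is at most
\(1/q+2^{-1/4}\lambda_0<\lambda_0\). For~\eqref{c2}, we have
\((y-x)\log Q=\frac14\log\ell\ge\frac14>h(a/4)\). For~\eqref{c3}, use
\(h(x)\ge x\log(1/x)\) and \(\lambda_0\ge1/2\) to get
\[
  h(x)+y\log\lambda_0\ge\frac a8\Bigl(\log\frac1a+1\Bigr)
  >3w\ge\log\frac{1+w}{1-w},
\]
where the last inequality holds for \(0\le w\le1/4\).
Proposition~\ref{prop:criterion} and Lemma~\ref{lem:outer} now give the claimed
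codes for all \(\rho\in[(1-w)/2,\,1/2]\), which is the stated interval.

By~\eqref{eq:hash}, \(\Rh\ge1-2\rho-2a\). At the left endpoint this lower bound
is \(w-2a\), which is positive once \(\log(1/a)>48\). At \(\rho=1/2\), we have
\(\Psi=1+\frac12\log(\ell(Q-\ell))>\log q\), so \(\Rh<0\). By continuity, some
radius in the interval has \(-\Delta<\Rh<0\).
\end{proof}

\begin{remark}[A numerical instance]\label{rem:example}
The constants above are wasteful, and Proposition~\ref{prop:criterion} can be
applied directly. Take \(q=2^{256}\), \(\ell=2^{10}\), \(\lambda_0=0.512\),
\(x=0.0097\), and \(y=0.0099\). Then \(Q^x/\sqrt\ell<0.98\) and
\(Q^{x-1}<2^{-500}\), which gives~\eqref{c1}. Condition~\eqref{c2} reads
\(0.0801\ldots<0.1024\), and~\eqref{c3} reads \(0.0692\ldots>0.0685\ldots\).
Hence \(\Cp\ge\Rh+\Delta\) on \([0.488,0.5]\) for some \(\Delta>0\). The hashing
rate changes sign on this interval, since at \(\rho=0.488\) it is at least
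\(0.024-6.12/256>0\).
\end{remark}

\section{A converse for arbitrary stabilizer quotients}\label{sec:converse}

We return to a general alphabet \(A\) of size \(Q\), and subspaces are now over
\(\F_p\). A \emph{two-sector code} is a pair of mutually orthogonal subspaces
\(S_1,S_2\subseteq A^n\). Put \(C_1:=S_2^\perp\) and \(C_2:=S_1^\perp\), and
define the rate \(R\) by \(|S_1||S_2|=Q^{(1-R)n}\). A family of two-sector codes
with \(n\to\infty\) is \emph{\((\rho,\ell)\)-recoverable} if both \(C_1/S_1\) and
\(C_2/S_2\) are \((\rho,\ell,L)\)-list recoverable with \(L=2^{o(n)}\).

A stabilizer code is a two-sector code with \(S_1=S_2=S\) and \(Q=q^2\). A CSS
code is also a two-sector code with \((S_1,S_2)=(S_X,S_Z)\) and \(Q=q\), where
\(A=\F_q\) carries the trace form. In both cases \(R\) is the quantum rate, and a
\((\rho,\ell,2^{o(n)})\)-QLR family is \((\rho,\ell)\)-recoverable. For CSS codes
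this is the one-sector lift of~\cite[Section~4]{JM26}: use lists of the form
\(\cE_i\times\{0\}\) or \(\{0\}\times\cE_i\).

\begin{theorem}[Two-sector converse]\label{thm:converse}
For every \(\eps\in(0,1/4)\) there is \(\delta>0\) such that, if
\(\rho\in[\eps,1/2-\eps]\) and \(2\ell\le Q^\delta\), then no
\((\rho,\ell)\)-recoverable family has rate at least
\(1-2\rho-2(1-\eps)\Phi/\log Q\).
\end{theorem}

For the rest of this section, suppose that such a family exists. The parameters
\(Q,\ell,\rho\) are fixed, and \(n\) is large. Put
\[
  t:=\lfloor\rho n\rfloor,\qquad
  \Gamma:=(1-\eps)\Phi,\qquad
  \Lambda:=\log(2\ell)\ge\Gamma.
\]
The assumption on the rate says that
\begin{equation}\label{eq:rate}
  (|S_1||S_2|)^{1/2}\le Q^{\rho n}2^{\Gamma n}.
\end{equation}

\subsection{Stabilizers supported on a set}

For \(B\subseteq[n]\) and \(j\in\{1,2\}\), put \(s_j(B):=\log|S_j[B]|\) and
\(k_j(B):=\log|C_j[B]|-s_j(B)\). The space \(C_1[B]\) is the orthogonal
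complement in \(A^B\) of the restriction of \(S_2\) to \(B\), and this
restriction map has kernel \(S_2[B^c]\). Hence
\begin{equation}\label{eq:dual}
  k_1(B)=|B|\log Q-\log|S_2|+s_2(B^c)-s_1(B).
\end{equation}
Adding the corresponding identity for \(k_2(B^c)\) gives the counting form of the
cleaning lemma~\cite{BT09}:
\begin{equation}\label{eq:clean}
  k_1(B)+k_2(B^c)=Rn\log Q.
\end{equation}
Taking all lists to be \(\{0\}\) shows that
\begin{equation}\label{eq:small}
  k_j(B)\le\log L=o(n)\qquad\text{whenever }|B|\le t.
\end{equation}

\begin{lemma}[Few short stabilizers]\label{lem:short}
Put \(\sigma:=3\Lambda/\eps\). For every \(B\subseteq[n]\) and \(j\in\{1,2\}\),
\[
  s_j(B)\le\sigma n+\max\{0,\,|B|-(n-t)\}\log Q.
\]
\end{lemma}

\begin{proof}
By symmetry take \(j=1\). Partition \([n]\) into \(B_0,M,B_1\) with
\(|B_0|=|B_1|=t\). By~\eqref{eq:clean} and~\eqref{eq:small},
\(k_1(B_0\cup M)-k_1(B_0)\ge Rn\log Q-o(n)\). By~\eqref{eq:dual} and the
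monotonicity of \(s_2\), the same difference is at most
\(|M|\log Q-(s_1(B_0\cup M)-s_1(B_0))\). The assumption on the rate therefore
gives
\begin{equation}\label{eq:increment}
  s_1(B_0\cup M)-s_1(B_0)\le2\Gamma n+o(n).
\end{equation}
The left side is the logarithm of the size of the restriction of
\(S_1[B_0\cup M]\) to \(M\), so it cannot increase when \(B_0\) or \(M\) shrinks.
Thus~\eqref{eq:increment} holds for all disjoint \(B_0,M\) with \(|B_0|\le t\)
and \(|M|\le n-2t\).

Suppose \(|B|\le n-t\). Repeatedly remove \(n-2t\) elements from \(B\), or all of
them if fewer remain. After each removal at most \(t\) elements are left,
so~\eqref{eq:increment} applies. Since \(n-2t\ge2\eps n\), there are at most
\(\lceil1/(2\eps)\rceil\le1/\eps\) removals. Hence
\(s_1(B)\le2\Gamma n/\eps+o(n)\le\sigma n\). For larger sets, each further
coordinate adds at most \(\log Q\).
\end{proof}

Define the \emph{local trace} of \(B\) at register \(i\) by
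\[
  V_i^j(B):=\{s_i:s\in S_j[B\cup\{i\}]\}\subseteq A.
\]
It is a subspace, it is monotone in \(B\), and
\(\log|V_i^j(B)|=s_j(B\cup\{i\})-s_j(B\setminus\{i\})\). The next proof uses the
convexity of the mean of \(s_j\), a standard tool for the quantum erasure
channel~\cite{DZ13}.

\begin{lemma}[Local traces are small on average]\label{lem:trace}
Put \(v:=7\Lambda/\eps^2\). If \(B\) is \(\frac12\)-random, then
\(\sum_i\E\log|V_i^j(B)|\le vn\) for \(j\in\{1,2\}\).
\end{lemma}

\begin{proof}
Let \(B_\tau\) be \(\tau\)-random, and put \(\varphi(\tau):=\E s_j(B_\tau)\).
Differentiating this polynomial gives
\(\varphi'(\tau)=\sum_i\E\log|V_i^j(B_\tau)|\), which is nondecreasing in
\(\tau\). Since \(n-t\ge(1/2+\eps)n\), Lemma~\ref{lem:short} and the Chernoff
bound give \(\varphi(1/2+\eps/2)\le\sigma n+o(n)\). Hence
\(\varphi'(1/2)\le(2/\eps)(\sigma n+o(n))\le vn\).
\end{proof}

\subsection{Confining the degeneracy}

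A local trace is small, but it depends on \(B\). The next lemma shows that, at a
slightly lower density, it usually lies in a fixed subspace whose size does not
depend on \(Q\). The entropy step is a form of Han's inequality~\cite{Han78}.

\begin{lemma}[Confinement]\label{lem:confine}
Let \(B\mapsto V(B)\) be a monotone map from subsets of \([n]\) to subspaces of
\(A\). Let \(\nu\) be the mean of \(\log|V(\cdot)|\) on a \(\frac12\)-random set.
Let \(B\) be \(\tau\)-random, where \(\tau+c\le1/2\) and \(c>0\). For every
\(D\ge1\), there is a subspace \(K\subseteq A\) such that
\[
  \log|K|\le(D+1)2^D,
  \qquad
  \Pr[V(B)\not\subseteq K]\le\frac{2\nu}{cD}.
\]
\end{lemma}

\begin{proof}
Given \(B\), let \(X\) be uniform in \(V(B)\). Let \(Y\) be an independent
\(c\)-random set. The set \(B\cup Y\) is a random set of density at most \(1/2\),
it is determined by \((Y,B\setminus Y)\), and \(X\in V(B\cup Y)\). Hence
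\(H(X\mid Y,B\setminus Y)\le\nu\).

Let \(\beta_i\) be the indicator of \(i\in B\). These indicators are independent,
so for \(i\notin J\) the quantity
\(I(X;\beta_i\mid\beta_J)=H(\beta_i)-H(\beta_i\mid X,\beta_J)\) is nondecreasing
in \(J\). For each fixed value of \(Y\), the chain rule gives
\[
  I(X;B\setminus Y)\le\sum_{i\notin Y}I(X;\beta_i\mid\beta_1,\dots,\beta_{i-1}).
\]
Averaging over \(Y\) yields
\(I(X;B\setminus Y\mid Y)\le(1-c)I(X;B)\le(1-c)H(X)\). Therefore
\(H(X)\le\nu+(1-c)H(X)\), that is, \(H(X)\le\nu/c\).

Call \(x\in A\) \emph{heavy} if \(\Pr[X=x]\ge2^{-D}\), and let \(K\) be the span
of the heavy vectors. There are at most \(2^D\) of them. If a nonzero vector is
heavy, then so are its \(p-1\) nonzero multiples, and hence \(p\le2^{D+1}\). This
proves the bound on \(|K|\). By Markov's inequality, \(X\) fails to be heavy with
probability at most \(H(X)/D\). Finally, whenever \(V(B)\not\subseteq K\), we
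have \(X\notin K\) with conditional probability at least \(1/2\).
\end{proof}

We now select error supports on which the confined stabilizers pay for the
merging.

\begin{definition}[Adapted configuration]
A \emph{\(\kappa\)-configuration} consists of subspaces
\(K_1,\dots,K_n\subseteq A\) with \(\sum_i\log|K_i|\le\kappa n\), together with a
nonempty family \(\cT\) of \(t\)-subsets of \([n]\), such that
\(W:=S_2\cap(K_1\times\dots\times K_n)\) satisfies
\begin{equation}\label{eq:star}
  \frac{|W[T^c]|}{|S_1[T]|\,|S_2|}\ge(|S_1||S_2|)^{-1/2}
  \qquad\text{for every }T\in\cT.
\end{equation}
\end{definition}

\begin{lemma}[Existence of configurations]\label{lem:config}
Let \(0<\eta\le\eps/2\). Each of the following holds, possibly after exchanging
the two sectors.
\begin{enumerate}[label=(\roman*)]
\item There is an \(8v\)-configuration.
\item With \(D:=128v/(\eps\eta)\), there is a \((D+1)2^D\)-configuration with
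\(|\cT|\ge2^{(h(\rho)-h(2\eta))n-o(n)}\).
\end{enumerate}
\end{lemma}

\begin{proof}
We first make an observation used in both parts. Let \(W_j\subseteq S_j\) be
fixed subspaces, and let \(B\) be \(\tau\)-random with \(\tau\le1/2\). We can
couple \(B\) with a disjoint set \(B'\) so that \((B,B')\) and \((B',B)\) have
the same distribution. The function \(g(B):=|W_1[B]|\,|W_2[B]|\) is monotone, so
\(g(B^c)\ge g(B')\ge g(B)\) with probability at least \(1/2\). On this event,
\[
  \frac{|W_2[B^c]|}{|W_1[B]|\,|S_2|}\cdot
  \frac{|W_1[B^c]|}{|W_2[B]|\,|S_1|}\ge\frac1{|S_1||S_2|}.
\]
After exchanging the sectors if necessary, we therefore have
\begin{equation}\label{eq:half}
  \frac{|W_2[B^c]|}{|W_1[B]|\,|S_2|}\ge(|S_1||S_2|)^{-1/2}
\end{equation}
with probability at least \(1/4\).

\smallskip\noindent\textit{Part (i).}
Take \(\tau=1/2\) and \(W_j=S_j\). By Lemma~\ref{lem:trace} and Markov's
inequality, \(\sum_i\log|V_i^2(B^c)|\le8vn\) with probability at least \(7/8\).
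Also \(|B|\ge t\) with probability \(1-o(1)\). Fix \(B\) satisfying these two
conditions and~\eqref{eq:half}. Put \(K_i:=V_i^2(B^c)\), and let \(\cT\) consist
of one \(t\)-subset \(T\) of \(B\). Then \(W[T^c]\supseteq S_2[B^c]\) and
\(S_1[T]\subseteq S_1[B]\), so~\eqref{eq:star} holds.

\smallskip\noindent\textit{Part (ii).}
Take \(\tau=\rho+\eta\) and \(c=\eps/2\). Apply Lemma~\ref{lem:confine} to each
map \(V_i^j\), obtaining subspaces \(K_i^j\). Put
\(W_j:=S_j\cap\prod_iK_i^j\), order the sectors as in~\eqref{eq:half}, and set
\(K_i:=K_i^2\), so that \(W=W_2\).

Call a register \(i\) \emph{bad} if \(V_i^1(B)\not\subseteq K_i^1\). By
Lemmas~\ref{lem:trace} and~\ref{lem:confine}, the expected number of bad
registers is at most \(4vn/(\eps D)=\eta n/32\). Call \(B\) \emph{good} if it
satisfies~\eqref{eq:half}, has at most \(\eta n/2\) bad registers, and obeys
\(t+\eta n/2\le|B|\le t+2\eta n\). Then \(B\) is good with probability at least
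\(1/4-1/16-o(1)\ge1/8\).

For each good \(B\), choose a \(t\)-subset \(T\subseteq B\) with no bad register,
and let \(\cT\) be the family of chosen sets. Every \(s\in S_1[T]\) has
\(s_i\in V_i^1(B)\subseteq K_i^1\) for all \(i\in T\). Thus
\(S_1[T]\subseteq W_1[B]\). Since \(W[T^c]\supseteq W_2[B^c]\),
inequality~\eqref{eq:star} follows from~\eqref{eq:half}.

It remains to count \(\cT\). Conditioned on its size, \(B\) is uniform. Hence,
for a fixed \(t\)-set \(T\),
\[
  \Pr\bigl[T\subseteq B,\ |B|\le t+2\eta n\bigr]
  \le\max_{0\le k\le2\eta n}\binom{t+k}{k}\Big/\binom nt
  \le2^{h(2\eta)n}\Big/\binom nt .
\]
Every good \(B\) contains a member of \(\cT\), so
\(|\cT|\ge\frac18\binom nt2^{-h(2\eta)n}\).
\end{proof}

\subsection{A bad list that survives the quotient}

\begin{lemma}[Counting distinct cosets]\label{lem:count}
Let \(0<\eta\le\eps/2\), and suppose there is a \(\kappa\)-configuration with
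\(\eta\log Q\ge\sigma+\kappa+2\Lambda\). Then
\[
  L\ge|\cT|\;\ell^{(1-\rho-2\eta)n}\;2^{-(\Gamma+h(2\eta))n-o(n)}.
\]
\end{lemma}

\begin{proof}
For \(i\in[n]\) and \(a\in[\ell]\), choose \(x_{i,a}\) uniformly from
\(K_i^\perp\), and put \(\cE_i:=\{x_{i,1},\dots,x_{i,\ell}\}\). Choose \(z\)
uniformly from \(W^\perp\). All these choices are independent.

A \emph{candidate} is a word \(c\in([\ell]\cup\{*\})^n\) whose set of stars
\(T(c)\) belongs to \(\cT\). There are \(|\cT|\ell^{n-t}\) candidates. Let
\(x(c)\in A^n\) be zero on \(T(c)\) and equal to \(x_{i,c_i}\) at every other
coordinate \(i\). Call \(c\) \emph{active} if some word of \(z+C_1\) agrees with
\(x(c)\) outside \(T(c)\). In that case let \(e(c)\) be the first such word in a
fixed order. For fixed \(c\), both this event and \(e(c)\) depend only on
\((z,x(c))\). Each \(e(c)\) lies in \(\Ball(\cE,\rho)\), so the words \(e(c)\)
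occupy at most \(L\) cosets of \(S_1\).

\smallskip\noindent\textit{Step 1: the probability of being active.}
Write \(T=T(c)\). Since \(x(c)\in\prod_iK_i^\perp\subseteq W^\perp\), the word
\(z-x(c)\) is uniform in \(W^\perp\). The candidate is active exactly when
\(z-x(c)\) lies in \(C_1+A^n[T]=(S_2[T^c])^\perp\). This has probability
\[
  \frac{|(W+S_2[T^c])^\perp|}{|W^\perp|}
  =\frac{|W|}{|W+S_2[T^c]|}
  =\frac{|W[T^c]|}{|S_2[T^c]|}.
\]
By~\eqref{eq:dual} and~\eqref{eq:small},
\(|S_2[T^c]|\le L\,|S_1[T]|\,|S_2|\,Q^{-t}\). Together with~\eqref{eq:star}
and~\eqref{eq:rate}, this gives
\begin{equation}\label{eq:active}
  \Pr[c\text{ is active}]\ge\frac{Q^t}{L\,(|S_1||S_2|)^{1/2}}
  \ge2^{-\Gamma n-o(n)}.
\end{equation}

\smallskip\noindent\textit{Step 2: distant candidates rarely merge.}
Condition on a value of \((z,x(c))\) for which \(c\) is active. Let \(c'\) be a
candidate at Hamming distance at least \(2\eta n\) from \(c\). Put \(T':=T(c')\)
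and
\[
  G:=\{i\notin T':c_i'\ne c_i\}.
\]
The distance equals \(|G|+|T'\setminus T|\). Since \(|T'|=|T|\) and
\(T\setminus T'\subseteq G\), we have \(|G|\ge\eta n\).

Suppose that \(c'\) is active and that \(s:=e(c')-e(c)\) lies in \(S_1\). Then
\(s\in S_1[T'\cup G]\), and \(x_{i,c_i'}=e(c)_i+s_i\) for all \(i\in G\). Under
our conditioning, the entries \(x_{i,c_i'}\) with \(i\in G\) are still
independent and uniform on sets of size \(Q/|K_i|\). By a union bound over \(s\)
and Lemma~\ref{lem:short}, this event has probability at most
\[
  |S_1[T'\cup G]|\;2^{\kappa n}Q^{-|G|}
  \le2^{(\sigma+\kappa)n}Q^{-\min\{|G|,\,n-2t\}}
  \le2^{(\sigma+\kappa)n}Q^{-\eta n}
  \le2^{-2\Lambda n}.
\]
There are at most \((\ell+1)^n\le2^{\Lambda n}\) choices of \(c'\). Call an
active candidate \(c\) \emph{isolated} if this event occurs for no such \(c'\).
We have shown that an active candidate is isolated with conditional probability
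at least \(1/2\).

\smallskip\noindent\textit{Step 3: count the cosets.}
By~\eqref{eq:active} and Step~2, some outcome has at least
\(|\cT|\ell^{n-t}2^{-\Gamma n-o(n)}\) isolated candidates. Two isolated
candidates that give the same coset of \(S_1\) are at distance less than
\(2\eta n\). Each coset therefore accounts for at most
\(2^{h(2\eta)n}\ell^{2\eta n}\) of them. Dividing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose \(\eta\in(0,\eps/16]\) with \(2h(2\eta)\le\eps h(\eps)/2\). If
\(\log\ell\ge4/\eps\), use part~(i) of Lemma~\ref{lem:config}. Otherwise use
part~(ii), in which case \(v\) and \(D\) are bounded in terms of \(\eps\). In
both cases \(\kappa\le C_\eps\Lambda\), where \(C_\eps\) depends only on
\(\eps\). Put \(\delta:=\eta/(3/\eps+C_\eps+2)\). Then \(2\ell\le Q^\delta\)
implies the hypothesis of Lemma~\ref{lem:count}.

Note that \(\Phi-\Gamma=\eps\Phi\ge\eps h(\eps)+\frac\eps2\log\ell\). In the
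first case, \(|\cT|\ge1\) and \(h(\rho)\le1\), so Lemma~\ref{lem:count} gives
\[
  \frac{\log L}n+o(1)\ge\eps\Phi-1-h(2\eta)-2\eta\log\ell
  \ge\frac{\eps h(\eps)}2+\frac{3\eps}8\log\ell-1\ge\frac{\eps h(\eps)}2.
\]
In the second case it gives
\[
  \frac{\log L}n+o(1)\ge\eps\Phi-2h(2\eta)-2\eta\log\ell
  \ge\frac{\eps h(\eps)}2.
\]
Both contradict \(L=2^{o(n)}\).
\end{proof}

\section{Matching rates and alphabet sizes}\label{sec:matching}

\subsection{Capacity to second order}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
The upper bounds are Theorem~\ref{thm:converse} with \(Q=q^2\) and \(Q=q\),
respectively. We may assume \(\delta<\eps\), so that \(2\ell\le q\) and both
lower bounds are positive. For stabilizer codes, Remark~\ref{rem:random} gives
\(\Cp\ge\Rh\ge1-2\rho-\Phi/\log q\).

For CSS codes, fix a small \(\xi>0\) and put
\(r:=\lceil(\rho+\Phi/\log q+\xi)n\rceil\le n/2\). Choose a uniformly random pair
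of orthogonal \(r\)-dimensional \(\F_q\)-subspaces \(S_X,S_Z\subseteq\F_q^n\).
Each of \(S_X^\perp\) and \(S_Z^\perp\) is a uniformly random subspace of
codimension \(r\), so it contains \(b\) given independent vectors with
probability at most \(q^{-rb}\). A ball in \(\F_q^n\) has at most
\(2^{\Phi n}q^{\rho n}\) words, and there are at most \(q^{\ell n}\) choices of
lists. Fix \(b>\ell/\xi\). By a union bound, with high probability both spaces
meet every ball in at most \(q^b\) words. Projecting the Pauli lists onto the two
sectors, as in~\cite{BGG24}, shows that the CSS code is
\((\rho,\ell,q^{2b})\)-QLR. Its rate is \(1-2r/n\), and \(\xi\) was arbitrary.
\end{proof}

\subsection{The optimal local dimension}

To apply Theorem~\ref{thm:capacity}, we must first exclude small alphabets. A
crude puncturing bound suffices.

\begin{lemma}[Puncturing bound]\label{lem:puncture}
Let \(\rho\in(0,1/2)\). If a \((\rho,\ell)\)-recoverable two-sector family has
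rate at least \(R>0\), then
\[
  (1-2\rho-R)\log Q\ge(1-2\rho)\log\bigl((1+\rho)\ell\bigr).
\]
\end{lemma}

\begin{proof}
We have \(\ell<Q\), since otherwise one ball meets all cosets. Fix \(B\) with
\(|B|=t=\lfloor\rho n\rfloor\). Equations~\eqref{eq:clean} and~\eqref{eq:small}
hold for every recoverable family. They give \(Q^{Rn}2^{-o(n)}\) words of \(C_1\)
that vanish on \(B\) and are distinct modulo \(S_1\).

Use the list \(\{0\}\) on \(B\) and independent uniformly random \(\ell\)-subsets
elsewhere. Each of our words lies in the ball with probability
\(\Pr[\Bin(n-t,\ell/Q)\ge n-2t]\). Put \(\alpha:=(1-2\rho)/(1-\rho)\). If
\(\ell/Q\ge\alpha\), this probability is \(2^{-o(n)}\), which contradicts
\(R>0\). Otherwise, comparing the outcome \(n-2t\) with the same outcome of
\(\Bin(n-t,\alpha)\) bounds it below by
\(2^{-o(n)}(\ell/(\alpha Q))^{n-2t}\). Since \(L=2^{o(n)}\), we get
\(R\log Q\le(1-2\rho)\log(\alpha Q/\ell)\). Finally, \(1/\alpha\ge1+\rho\).
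\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alphabet}]
Put \(\rho:=(1-R)/2-\gamma\). Then \(1-2\rho=R+2\gamma\), and
\(\Phi=(1+o(1))(h(R_1)+R_1\log\ell)\) uniformly in \(\ell\). Fix a small
\(\eps>0\), and let \(\gamma\) be small in terms of \(\eps\) and \(R\).

Suppose \(\Cp(q,\ell,\rho)\ge R\). Lemma~\ref{lem:puncture} gives
\(\log(2\ell)\le O_R(\gamma)\log q\), so Theorem~\ref{thm:capacity} applies and
yields \(\log q\ge(1-\eps)\Phi/(2\gamma)\). Conversely, take \(q\) with
\(\log q=\lceil\Phi/(2\gamma)\rceil\). Again
\(\log(2\ell)\le O_R(\gamma)\log q\), and the same theorem gives
\(\Cp(q,\ell,\rho)\ge R\). Since \(\eps\) was arbitrary, this proves the first
formula. The CSS case is identical with \(2\Phi\) in place of \(\Phi\).
\end{proof}

\subsection{Comparison with the depolarizing channel}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
The channel applies a Pauli error whose label \(E\) is zero with probability
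\(1-\rho\) and is otherwise uniform among the nonzero labels. Equivalently, \(E\)
is set to zero with some probability \(\lambda\in[0,1-\rho]\) and is otherwise
uniform on \(\F_q^2\). For a stabilizer \(S\) on one register, the maximally
mixed code state has coherent information
\[
  \log(q/|S|)-H(E+S)+H(E+S^\perp),
\]
and this is a lower bound on the quantum capacity~\cite{DSS98,Dev05}.

Take \(|S|=2\), which freezes one qubit of the register. Conditioning on whether
\(E\) was drawn uniformly gives \(H(E\mid E+S)\ge1-\lambda\ge\rho\), so
\(H(E+S)\le H(E)-\rho\). The syndrome is one bit, with entropy
\(h((1-\lambda)/2)\ge1-\lambda^2\ge1-(1-\rho)^2\). Since
\(H(E)\le h(\rho)+2\rho\log q\), the quantum capacity is at least
\[
  (1-2\rho)\log q-h(\rho)+\rho-(1-\rho)^2.
\]
By Theorem~\ref{thm:capacity},
\(\Cp(q,1,\rho)\log q=(1-2\rho)\log q-h(\rho)+o(1)\).
\end{proof}

\end{document}
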